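\documentclass{article}
\usepackage[a4paper, total={6in, 8.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}

\title{Projection-free Algorithms for Polytopes\\ with Polynomial Time and Almost-Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present algorithms for online and offline convex optimization over polytopes that have the polynomial running time of cutting-plane methods and almost the memory footprint of gradient descent. The polytope lies in $\reals^n$ and is given either by a linear optimization oracle (LOO) that returns $L$-bit integer vertices, or by a separation oracle (SO) that returns $L$-bit integer inequalities, together with an interior point. For every fixed $c>0$, our randomized algorithm finds a feasible point within $2^{-L}$ of the Euclidean projection in $\poly(n,L)$ time, using $O((nL)^{1+c})$ bits of memory. No condition number of the polytope appears in these bounds. To our knowledge, all previous polynomial-time methods of this generality use memory quadratic in $n$. As a consequence, we obtain $\poly(n,L)\sqrt{T}$ adaptive regret for online convex optimization with $T\le 2^L$ rounds, using $T$ oracle calls, $O(nT)$ arithmetic operations and almost-linear memory. We also obtain polynomial-time, almost-linear-memory algorithms for minimizing submodular functions and piecewise-linear convex functions. The main ingredient is a geometric theorem: if a convex function is curved in every direction on average over the whole space, then it is curved in every direction, up to a polynomial factor, on average over one random subspace of dimension $O(n^c)$.
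\end{abstract}

\section{Introduction}

This paper studies how much memory is needed to optimize over a set that is accessible only through an oracle. Our starting point is projection-free Online Convex Optimization (OCO). Algorithms in this area replace orthogonal projections with a simpler oracle, and much of their appeal is that they store only a few vectors.

We first recall the setting. On each round $t\in[T]$ a learner picks a point $x_t$ in a convex and compact set $\mK\subset\reals^n$, then observes a convex loss $f_t$ and pays $f_t(x_t)$. Its \textit{adaptive regret} is
\[
\sup_{[s,e]\subseteq[T]}\Big\{\sum_{t=s}^e f_t(x_t)-\min_{x\in\mK}\sum_{t=s}^e f_t(x)\Big\}.
\]
Online Gradient Descent (OGD) achieves $O(\sqrt T)$, with one projection per round \cite{Zinkevich}. Garber and Kretzu \cite{GK22}, strengthening the static bound of \cite{HK12}, achieve $O(T^{3/4})$ with $O(T)$ calls to a linear optimization oracle, $O(n)$ memory and $O(nT)$ additional runtime. The exponent $3/4$ is now known to be optimal among dimension-free bounds \cite{Sinha,Aggarwal,Weibel}, so any better exponent comes with a dependence on $n$.

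A polynomial dependence on $n$ is enough. Cutting-plane methods \cite{GLS,LSW} compute an $\epsilon$-accurate projection with $\poly(n,\log(1/\epsilon))$ oracle calls, and OGD run in blocks then has regret $\poly(n,\log T)\sqrt T$. However, these methods store an $n\times n$ matrix or $\Omega(n)$ past answers of the oracle. For a polytope of flows in a graph with $n$ edges, this is quadratic in the size of the graph. The linearly convergent Frank-Wolfe methods for polytopes \cite{GH16,LJ15} keep a decomposition of the iterate into vertices, which can be equally large, and their rates depend on geometric condition numbers. The linear-memory method of \cite{GM16} needs a polytope of a special form. This leads to the following question:
\begin{center}
\textit{Can one project onto a polytope given by an oracle, to high accuracy and in polynomial time,\\ with memory that is almost linear in the dimension?}
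\end{center}

This is the polyhedral case of a question raised by the open problem of Woodworth and Srebro \cite{WS19} on the tradeoff between memory and oracle complexity. A series of lower bounds, whose hard instances are maxima of affine functions, shows that small memory rules out the \textit{optimal} number of oracle calls \cite{MSSV,BZJa,CP23}. These bounds leave room for a \textit{polynomial} number of calls. For the feasibility problem, in which no interior point is known, there is no such room: with almost-linear memory, the number of calls must grow as a power of $1/\epsilon$ \cite{Blanchard}. On the algorithmic side, the recursive method of \cite{BZJb} saves a factor $p$ in memory but raises the number of calls to the power $p$. We answer the question above in the affirmative.

\paragraph*{The two oracles:} As in \cite{GK22}, we consider a linear optimization oracle (LOO) and a separation oracle (SO). The polytope may have exponentially many vertices and facets. Our structural requirement is that the oracle is exact and answers with $L$-bit integers. For the LOO this covers all $0/1$ polytopes, such as those of paths, matchings and matroids, as well as the base polytopes of integer submodular functions. For the SO we assume, as in \cite{GK22}, that a ball around the origin is feasible, but we allow its radius to be exponentially small.

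\paragraph*{Contributions:} Fix any $c>0$. Each of the following algorithms is randomized and uses $O((nL)^{1+c})$ bits of memory. A single point already occupies $nL$ bits. See also Tables \ref{table:off} and \ref{table:on}.
\begin{enumerate}
\item With a SO, we minimize a piecewise-linear convex function, given by a first-order oracle, to accuracy $2^{-L}$ in $\poly(n,L)$ time (Theorem \ref{thm:min}).
\item With either oracle, we compute a feasible point within $2^{-L}$ of the projection in $\poly(n,L)$ time (Theorem \ref{thm:proj}). In particular, submodular functions can be minimized in weakly polynomial time and almost-linear memory (Corollary \ref{cor:sfm}). Subgradient methods for that problem, such as \cite{CLSW}, take pseudo-polynomial time.
\item With either oracle, and $L\ge\log_2T$, we obtain $\poly(n,L)\sqrt T$ adaptive regret with at most $T$ oracle calls and $O(nT)$ arithmetic operations (Theorem \ref{thm:oco}).
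\end{enumerate}
These are complexity results. The degree of the polynomials depends on $c$, is large, and is not computed here. Our proofs do not cover general convex bodies or inexact oracles.

\begin{table}[!ht]\centering
\begin{tabular}{|c|c|c|}\hline
Method & Oracle calls & Memory\\\hline
Subgradient descent & $\poly(n,1/\epsilon)$ & $n$\\\hline
Cutting planes \cite{GLS,LSW} & $\poly(n,\log(1/\epsilon))$ & $n^2$\\\hline
Recursive cutting planes \cite{BZJb} & $O(\frac np\log\frac1\epsilon)^p$ & $n^2/p$\\\hline
This work (Thm.~\ref{thm:min}) & $\poly(n,\log(1/\epsilon))$ & $n^{1+c}$\\\hline
\end{tabular}
\caption{Minimizing a $1$-Lipschitz piecewise-linear convex function with $O(\log(n/\epsilon))$-bit coefficients over a cube. Logarithmic factors are omitted from the memory. The first three methods also apply to general convex functions.}\label{table:off}
\end{table}

\begin{table}[!ht]\centering
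\begin{tabular}{|c|c|c|c|c|}\hline
Oracle & Sets & Reference & Regret & Memory\\\hline
LOO & convex & \cite{HK12,GK22} & $T^{3/4}$ & $n$\\\hline
LOO & convex & \cite{HM20} (smooth losses) & $\poly(n)\,T^{2/3}$ & $n$\\\hline
SO & convex & \cite{GK22,Mhammedi} & $\kappa\sqrt T$ & $n$\\\hline
LOO & polytopes & \cite{GH16} & $\kappa\sqrt{nT}$ & $n^2$\\\hline
either & convex & OGD with \cite{GLS} & $\poly(n)\sqrt T$ & $n^2$\\\hline
either & polytopes & This work (Thm.~\ref{thm:oco}) & $\poly(n)\sqrt T$ & $n^{1+c}$\\\hline
\end{tabular}
\caption{Selected OCO algorithms with $\tilde O(T)$ oracle calls. Here $\kappa$ stands for a geometric condition number of the set, whose definition differs between the rows. Logarithmic factors and powers of $L$ are omitted.}\label{table:on}
\end{table}

Our approach is to let the oracle serve as memory. We maintain an ellipsoid that approximates the current level set, as in \cite{BV04}, but we never write it down. We store a basis of a random low-dimensional subspace, and the coordinates of about $n$ places in that subspace where the answer of the oracle changes. Querying on both sides of such a place regenerates a vector in $\reals^n$, the difference of two answers. These differences make up the Hessian of the gauge function of the polytope. Theorem \ref{thm:curv} shows that those seen from a single subspace determine the ellipsoid up to a polynomial factor.

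\section{Preliminaries}

\subsection{Notation, assumptions and the model of computation}

We write $\ball$ for the unit Euclidean ball and $Z$ for a standard Gaussian vector in $\reals^n$. For a matrix or an array, $\|\cdot\|$ is the Euclidean norm of its entries. We fix $c\in(0,1)$, and all constants in $O(\cdot)$ may depend on $c$. We set $N=nL$. By increasing $L$, we assume that $L\ge\log_2n$ and that $L$ exceeds a sufficiently large constant.

\begin{assumption}[LOO]\label{ass:loo}
$\mK$ is a polytope whose vertices lie in $\mathbb Z^n\cap[-2^L,2^L]^n$. Given $\theta$, the oracle returns a vertex $v$ that maximizes $\theta^\top v$. The polytope need not be full-dimensional.
\end{assumption}

\begin{assumption}[SO]\label{ass:so}
$\mK$ is defined by a system of inequalities $a^\top x\le b$ with integer coefficients in $[-2^L,2^L]$, and $2^{-L}\ball\subseteq\mK\subseteq2^L\ball$. Given $x$, the oracle confirms that $x\in\mK$ or returns an inequality of the system that $x$ violates.
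\end{assumption}

Memory is measured in bits. It includes oracle queries, oracle answers, and all random bits that are used more than once. A procedure is \textit{light} if it takes $N^{O(1)}$ time and oracle calls, and $O(N^{1+c})$ bits. A rational number or vector is \textit{short} if it is written with $O(L)$-bit numerators and a common $O(L)$-bit denominator. There are $2^{O(L)}$ short numbers, and distinct ones differ by at least $2^{-O(L)}$.

A matrix with $N^{O(1)}$ bits is \textit{implicit} if a light procedure computes any requested bit of it from the stored data, with error probability at most $2^{-\Omega(N)}$. A light procedure remains light when its input is implicit, since it can recompute each bit on demand. We nest procedures in this way only to constant depth. A run that exceeds its time or memory bound is aborted.

\begin{definition}
A polytope $\mP$ is \textit{admissible} if it is defined by a system of short inequalities, has a light SO for this system, contains a ball of radius $2^{-O(L)}$, and is contained in $2^{O(L)}\ball$. A \textit{$\rho$-rounding} of $\mP$ is a pair $(x,U)$ such that
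\[
x+U\ball\ \subseteq\ \mP\ \subseteq\ x+\rho\,U\ball .
\]
The rounding is \textit{implicit} if $x$ is short and stored, and $U$ is short and implicit.
\end{definition}

If $\mP$ is admissible and $\rho=N^{O(1)}$, the singular values of $U$ lie in $[2^{-O(L)},2^{O(L)}]$. Hence $x$ and $U$ can be truncated to $O(L)$ binary digits per entry, at the cost of shrinking $U$ slightly and increasing $\rho$ by one percent. We do this whenever a rounding is produced. The number of digits depends only on $\rho$ and on the two radii of $\mP$, so it will not grow from one iteration to the next.

\subsection{Basic algorithmic tools}

\subsubsection{Linear algebra on implicit matrices}

\begin{lemma}\label{lem:la}
Sums, products, determinants and inverses of implicit rational $n\times n$ matrices are implicit. If $A$ is implicit and symmetric, with eigenvalues in $[2^{-O(L)},2^{O(L)}]$, then there is a short implicit $U$ with $0.99A\preceq UU^\top\preceq A$.
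\end{lemma}

The proof uses classical modular arithmetic and is given in the appendix. See \cite{LNY} for much faster linear algebra in linear space.

\subsubsection{The gauge function}

For a short interior point $x$ of an admissible polytope $\mP$, the \textit{gauge} of $\mP$ at $x$ is
\[
g(y)=\inf\{t>0: x+y/t\in\mP\}=\max_{(a,b)}\ \frac{a^\top y}{b-a^\top x},
\]
where $(a,b)$ ranges over the defining system. It is a maximum of linear functions with short gradients.

\begin{lemma}\label{lem:gauge}
A light procedure computes $g(y)$ and a subgradient of $g$ at $y$ exactly, for every short $y$.
\end{lemma}
\begin{proof}
At $y=0$ we may return zero. Otherwise $1/g(y)$ is the smallest of the positive short numbers $(b-a^\top x)/a^\top y$. Bisection with $O(L)$ calls to the SO finds a number $t>1/g(y)$ that is below all the larger ones. The inequality returned at $x+ty$ then attains the maximum that defines $g(y)$.
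\end{proof}

\subsubsection{Improving a rounding by sampling}

\begin{lemma}\label{lem:iso}
Given an implicit $N^{O(1)}$-rounding of an admissible polytope, a light procedure produces an implicit $4n$-rounding of it with probability at least $1-N^{-4}$.
\end{lemma}

The new matrix comes from the covariance of the polytope, and the proof is in the appendix. Reading one entry of the new matrix requires polynomially many readings of the old one, so the lemma can be applied in succession only a constant number of times. The next two sections remove this dependence on the old matrix.

\section{Curvature Along a Random Subspace}\label{sec:curv}

Let $s,s'$ be independent and uniform on the unit sphere of $\reals^k$, and let $\mu$ be the law of the unit vector $z=(s,s')/\sqrt2\in\reals^{2k}$. Let $G=(G_1,G_2)$ consist of two $n\times k$ matrices with independent standard Gaussian entries. For each fixed $z$, the point $Gz$ is a standard Gaussian vector.

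\begin{theorem}\label{thm:curv}
For every $\gamma\in(0,1)$ and $a\ge1$ there is a constant $C=C(\gamma,a)$ with the following property. Let $N\ge\max\{n,C\}$ and $k=\lceil N^\gamma\rceil$. Let $f:\reals^n\to\reals$ be convex, $1$-Lipschitz and smooth, with bounded Hessian, and suppose that $M:=\E\,\nabla^2f(Z)\succeq N^{-a}I$. Then, with probability at least $1-N^{-a}$ over $G$,
\[
\bar H:=\E_{z\sim\mu}\nabla^2f(Gz)\ \succeq\ N^{-C}I .
\]
\end{theorem}

The statement is false for general fields of positive semidefinite matrices. For example, $xx^\top$ has Gaussian mean $I$, but its average over the subspace has rank at most $2k$. The proof uses both positivity and the symmetry of third derivatives to show that an approximate kernel of $\bar H$ cannot move with $G$, and so must be an approximate kernel of $M$. This is in the spirit of the classical rigidity of gradient maps with degenerate Jacobian \cite{HN59}.

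We argue by contradiction. If the theorem fails, then for each $b=1,2,\dots$ there is an instance with $N\ge b$ and
\begin{equation}\label{eq:counter}
\Pr\big(\lambda_{\min}(\bar H)<N^{-b}\big)>N^{-a}.
\end{equation}
For the rest of this section all objects are indexed by this sequence of instances. A random array $X$, with polynomially many entries, is called
\begin{itemize}
\item \textit{moderate} if for every $t$ there is $t'$ such that $\Pr(\|X\|>N^{t'})\le N^{-t}$ for all large $b$;
\item \textit{negligible} if for every $t$ we have $\Pr(\|X\|>N^{-t})\le N^{-t}$ for all large $b$.
\end{itemize}
We write $X\approx Y$ if $X-Y$ is negligible. A product of a fixed number of moderate arrays is moderate, and it is negligible if one factor is. Polynomially many relations that hold with uniform bounds can be combined by a union bound. By a diagonal argument, $X\approx0$ if and only if $\Pr(\|X\|>\eta)\le\eta$ for some deterministic negligible $\eta>0$. We write $\partial^jX$ for the array of all partial derivatives of order $j$ with respect to the entries of $G$.

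The proof of the theorem rests on four lemmas. The first allows us to differentiate approximate identities.

\begin{lemma}\label{lem:rational}
Let the entries of $R$ be rational functions of $G$ of degree $N^{O(1)}$, whose coefficients may depend on $s$. If $R$ is moderate, so is $\partial R$. If $R$ is negligible, so is $\partial R$.
\end{lemma}
\begin{proof}
Fix an entry $r$ of $R$ and an entry $x$ of $G$, and condition on all other variables. If $r$ vanishes identically in $x$, so does its derivative. Otherwise $|r'(x)|\le|r(x)|\sum_\zeta|x-\zeta|^{-1}$, where $\zeta$ ranges over the at most $d=N^{O(1)}$ complex zeros and poles, counted with multiplicity. With probability at least $1-d\delta$, the Gaussian $x$ is at distance at least $\delta$ from all of them, and then $|r'(x)|\le(d/\delta)|r(x)|$. A union bound gives $\|\partial R\|\le X\|R\|$ for a moderate $X$.
\end{proof}

Next we replace $f$ with a polynomial. Let $f=\sum_jf_j$ be its decomposition by Hermite degree, let $D=\lceil\log^2N\rceil$, and let $\phi=\sum_{j\le D+2}f_j$. Define
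\[
H(\theta)=\E_{s'}\nabla^2f\Big(\frac{\theta+G_2s'}{\sqrt2}\Big),\qquad
P(\theta)=\E_{s'}\nabla^2\phi\Big(\frac{\theta+G_2s'}{\sqrt2}\Big).
\]
We abbreviate $H=H(G_1s)$, $P=P(G_1s)$ and $\bar P=\E_sP$. Then $H\succeq0$ and $\bar H=\E_sH$. The entries of $P$ and $\bar P$ are polynomials in $G$ of degree at most $D$.

Put $\alpha_j=\E\|\nabla f_{j+2}(Z)\|^2$. Since $f$ is $1$-Lipschitz, $\sum_j\alpha_j\le1$. The entries of $\nabla^2f_{j+2}$ have Hermite degree $j$. Hence, for standard Gaussian vectors $X,X'$ with correlation $\varrho$,
\begin{equation}\label{eq:mehler}
\E\,\big\langle\nabla^2f_{j+2}(X),\nabla^2f_{l+2}(X')\big\rangle=\mathbf 1_{j=l}\,(j+1)\alpha_j\varrho^{\,j}.
\end{equation}

\begin{lemma}\label{lem:trunc}
It holds that $\E\|P\|^2\le D+1$, $H\approx P$ and $\bar H\approx\bar P$. In particular, all four matrices are moderate.
\end{lemma}
\begin{proof}
Let $r$ be the inner product of two independent copies of $s'$, and let $\varrho=(1+r)/2$. The first claim follows from Eq.~\eqref{eq:mehler}, which also gives
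\[
\E\|H-P\|^2=\sum_{j>D}(j+1)\alpha_j\,\E\varrho^{\,j}\le\E\sup_{j>D}\,(j+1)\varrho^{\,j}.
\]
If $r\le1/2$, the supremum is at most $(D+1)(3/4)^D$. In all cases it is at most $1/(1-\varrho)=2/(1-r)$. The density of $r$ is at most $\sqrt k(1-r^2)^{(k-3)/2}$, so the event $r>1/2$ contributes $e^{-\Omega(k)}$. Both bounds are negligible. By Jensen's inequality, $\E\|\bar H-\bar P\|^2\le\E\|H-P\|^2$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $W$ be a moderate matrix with $n$ rows that depends only on $G$. Then $\bar PW\approx0$ if and only if $PW\approx0$.
\end{lemma}
\begin{proof}
Since $H\succeq0$, every matrix $X$ with $n$ rows satisfies
\begin{equation}\label{eq:psd}
\|HX\|^2\le\|H\|\,\tr(X^\top HX).
\end{equation}
If $\bar PW\approx0$, then $\E_s\tr(W^\top HW)=\tr(W^\top\bar HW)\approx0$. By Markov's inequality conditioned on $G$, $\tr(W^\top HW)\approx0$. Eq.~\eqref{eq:psd} then gives $PW\approx HW\approx0$.

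Conversely, suppose the event $\mathcal E=\{\|PW\|>\eta\}$ has probability at most $\eta$, where $\eta$ is negligible. Then $\|\bar PW\|\le\eta+\|W\|\,\E_s[\|P\|\mathbf 1_{\mathcal E}]$. The last factor has expectation at most $\sqrt{(D+1)\eta}$, so it is negligible.
\end{proof}

For a deterministic negligible $\eta>0$, define
\[
Q=Q_\eta=\eta\,(\bar P^2+\eta I)^{-1}.
\]
This is a soft projection onto the approximate kernel of $\bar P$. Its entries are rational functions of $G$ of degree at most $2nD$. We have $0\preceq Q\preceq I$, and the operator norm of $\bar PQ$ is at most $\sqrt\eta$. Thus $\bar PQ\approx0$. By Lemma \ref{lem:rational}, $\partial Q$ is moderate, however small $\eta$ is. The next lemma is the main step.

\begin{lemma}\label{lem:rigid}
It holds that $\bar P\,\partial Q\approx0$.
\end{lemma}
\begin{proof}
Let $q$ be a column of $Q$. All estimates below are uniform in this choice. For $i\in[k]$, let $S_i\in\reals^{n\times n}$ be the Jacobian of $q$ with respect to the $i$th column of $G_1$. These matrices are moderate and do not depend on $s$. Permuting the columns of $G_1$, or exchanging $G_1$ and $G_2$, leaves $\bar P$ unchanged. It therefore suffices to show that $\bar PS_1\approx0$.

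By Lemma \ref{lem:transfer}, $P(G_1s)\,q\approx0$. We differentiate this relation with respect to the $i$th column of $G_1$, using Lemma \ref{lem:rational}, and get
\[
s_i\Psi+PS_i\approx0,\qquad\text{where}\quad \Psi_{uv}=\sum_{l}\frac{\partial P_{ul}}{\partial\theta_v}(G_1s)\,q_l .
\]
The matrix $\Psi$ does not depend on $i$, and it is symmetric because the third derivatives of $\phi$ are. Consequently,
\begin{equation}\label{eq:commute}
PS_1\approx S_1^\top P\qquad\text{and}\qquad s_1PS_i\approx s_i\,S_1^\top P\quad\text{for all } i\in[k].
\end{equation}
Fix a power of two $J>2/\gamma$. Applying the second relation $J$ times gives, for all $i_1<\dots<i_J$,
\begin{equation}\label{eq:words}
s_1^J\,PS_{i_1}\cdots S_{i_J}\approx s_{i_1}\cdots s_{i_J}\,(S_1^\top)^JP .
\end{equation}
For large $N$ we have $\binom kJ>n^2$, so the matrices $S_{i_1}\cdots S_{i_J}$ are linearly dependent. Choose, measurably in $G$, a unit vector of coefficients with $\sum p_{i_1\dots i_J}S_{i_1}\cdots S_{i_J}=0$, and put $p(s)=\sum p_{i_1\dots i_J}s_{i_1}\cdots s_{i_J}$. Summing Eq.~\eqref{eq:words} with these coefficients yields
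\[
p(s)\,(S_1^\top)^JP\approx0 .
\]
Write $s=\zeta/\|\zeta\|$, where $\zeta$ is a standard Gaussian vector in $\reals^k$ independent of $G$. Conditioned on $G$, $p$ is a fixed polynomial of degree $J$ with $\E\,p(\zeta)^2=1$. For such a polynomial, the Carbery-Wright inequality \cite{CW01} states that $\Pr(|p(\zeta)|\le t)=O(Jt^{1/J})$. Hence $1/p(s)=\|\zeta\|^J/p(\zeta)$ is moderate. Dividing by $p(s)$ and transposing, we obtain $PS_1^J\approx0$.

Now suppose that $PS_1^{2j}\approx0$. The first relation in Eq.~\eqref{eq:commute} gives $(S_1^j)^\top HS_1^j\approx PS_1^{2j}\approx0$, and Eq.~\eqref{eq:psd} gives $PS_1^j\approx0$. After $\log_2J$ such steps we reach $PS_1\approx0$. By Lemma \ref{lem:transfer}, $\bar PS_1\approx0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curv}]
We first show, by induction on the fixed integer $j\ge0$, that for every moderate matrix $W$ that depends only on $G$,
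\begin{equation}\label{eq:higher}
\bar PW\approx0\quad\Longrightarrow\quad(\partial^j\bar P)W\approx0 .
\end{equation}
The case $j=0$ is trivial. Assume the claim for $j$, and let $\bar PW\approx0$. Choose a negligible $\eta>0$ with $\Pr(\|\bar PW\|>\eta)\le\eta$, and let $Q=Q_\eta$. Then $W\approx QW$, because
\[
\|W-QW\|=\|\bar P(\bar P^2+\eta I)^{-1}\bar PW\|\le\|\bar PW\|/\sqrt\eta .
\]
The induction hypothesis applied to $Q$ gives $(\partial^j\bar P)Q\approx0$. By Lemma \ref{lem:rational},
\[
(\partial^{j+1}\bar P)Q+(\partial^j\bar P)\,\partial Q\approx0 .
\]
By Lemma \ref{lem:rigid}, the induction hypothesis also applies to $\partial Q$, so the second term is negligible. Since $\partial^{j+1}\bar P$ is moderate, $(\partial^{j+1}\bar P)W\approx(\partial^{j+1}\bar P)QW\approx0$. This proves Eq.~\eqref{eq:higher}.

Next we recover $M$ from finitely many derivatives of $\bar P$. Write $\bar P=\sum_{j=0}^D\bar P_j$, where $\bar P_j=\E_z\nabla^2f_{j+2}(Gz)$ has Hermite degree $j$ in $G$, and $\bar P_0=M$. The Ornstein-Uhlenbeck operator $\mathcal L=\sum_x(x\,\partial_x-\partial_x^2)$, where $x$ ranges over the entries of $G$, multiplies $\bar P_j$ by $j$. Fix an even integer $\ell$ with $\gamma\ell/2\ge3a+1$, and let
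\[
\widehat M=\prod_{i=1}^{\ell}(1-\mathcal L/i)\,\bar P=M+\sum_{j=\ell+1}^D\binom{j-1}{\ell}\bar P_j .
\]
For independent $z,\tilde z\sim\mu$ we have $\E(z^\top\tilde z)^\ell\le(\ell/k)^{\ell/2}$. So Eq.~\eqref{eq:mehler} gives
\[
\E\|\widehat M-M\|^2\le D^{2\ell}(D+1)(\ell/k)^{\ell/2}=o(N^{-3a}).
\]
For large $b$, the event $\|\widehat M-M\|>N^{-a}/2$ therefore has probability at most $N^{-a}/2$.

Let $w$ be a unit eigenvector for $\lambda_{\min}(\bar H)$ on the event in Eq.~\eqref{eq:counter}, and let $w=0$ otherwise. Then $\bar Pw\approx\bar Hw\approx0$. The matrix $\widehat M$ is a combination of derivatives of $\bar P$ of order at most $2\ell$, with moderate scalar coefficients. So Eq.~\eqref{eq:higher} gives $\widehat Mw\approx0$. On the other hand, $M\succeq N^{-a}I$ and Eq.~\eqref{eq:counter} imply that $\|\widehat Mw\|\ge N^{-a}/2$ with probability at least $N^{-a}/2$. This is a contradiction.
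\end{proof}

\section{Storing a Rounding in Almost-Linear Memory}

In this section we convert an implicit rounding, which may be expensive to read, into a \textit{sketch} that can be read with the SO alone. Let $(x,U)$ be an implicit $16n$-rounding of an admissible polytope $\mP$. Let $g$ be the gauge of $\mP$ at $x$, and define
\[
f(\xi)=g(U\xi),\qquad V(\xi)=\E f(\xi+Z).
\]
The function $f$ is convex and $1$-Lipschitz, and $\|\xi\|/(16n)\le f(\xi)\le\|\xi\|$. With $C=C(c/2,11)$ from Theorem \ref{thm:curv}, set
\[
k=\lceil N^{c/2}\rceil,\qquad\beta=N^{-C-18},\qquad\sigma=\beta^2N^{-C}/4,\qquad m=\lceil4N^4/\sigma^2\rceil .
\]
Algorithm \ref{alg:sketch} is written with real random numbers. Lemma \ref{lem:precision} chooses its grid size $\delta$ and shows that $O(L)$ digits of each number suffice.

\begin{algorithm}[!ht]
\KwData{admissible polytope $\mP$, implicit $16n$-rounding $(x,U)$}
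$\xi_0\gets$ the point from Lemma \ref{lem:center}\\
Draw $u'$ uniformly from $[-N^{-11},N^{-11}]^n$\\
$d\gets$ a short truncation of $Uu'$ such that $u:=U^{-1}d$ satisfies $\|u-u'\|\le\beta$\\
Draw a standard Gaussian $G\in\reals^{n\times2k}$, and set $y_0\gets U\xi_0$, $Y\gets UG$\\
Start with no records. Below, $A$ is the implicit sum of $\omega^2\Delta\Delta^\top$ over the stored records\\
\For{$i=1,\dots,m$}{
Draw $z\sim\mu$ and $\tau$ uniform in $[-1,1]$, and let $y(t)=y_0+Yz+td$\\
Search by bisection for $t\in\delta\mathbb Z\cap[0,1)$ with $d^\top\nabla g(y(t))<\tau\le d^\top\nabla g(y(t+\delta))$\\
\If{such $t$ exists}{
$\Delta\gets\nabla g(y(t+\delta))-\nabla g(y(t))$\\
$\omega\gets$ the power of two for which $e:=\omega U^\top\Delta$ satisfies $1\le\|e\|<2$\\
\lIf{$e^\top\big(\frac1{2m}I+U^\top AU\big)^{-1}e>1$}{store the record $(z,t,\omega)$}
}}
\textbf{Return} the sketch, which consists of $x,y_0,Y,d$ and the records
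\caption{Sketching a rounding}\label{alg:sketch}
\end{algorithm}

The vectors $\Delta$ are never stored. Each is recomputed from its record by two applications of Lemma \ref{lem:gauge}, and this does not involve $U$.

\begin{theorem}\label{thm:sketch}
Algorithm \ref{alg:sketch} is light. With probability $1-O(N^{-4})$, its output defines an implicit $50nm$-rounding $(x,U')$ of $\mP$. The entries of $U'$ are computed by a fixed light procedure that uses only the sketch and the SO of $\mP$.
\end{theorem}

We prove three lemmas first. The first finds a point around which $f$ is curved in all directions.

\begin{lemma}\label{lem:center}
A light procedure finds a point $\xi_0$ such that, with probability at least $1-2N^{-4}$, we have $\nabla^2V(\xi)\succeq N^{-10}I$ whenever $\|\xi-\xi_0\|\le N^{-10}$.
\end{lemma}
\begin{proof}
The Hessian of $V$ is positive definite everywhere. Otherwise $f$ would be affine on all lines in some direction, which contradicts $f(\xi)\ge\|\xi\|/(16n)$. Let $r=32n^{3/2}$, draw $h$ uniformly from $[-1/r,1/r]^n$, and let $\xi(h)$ minimize $V(\xi)-h^\top\xi$. This objective is at least $\|\xi\|/(32n)$, and it is at most $\sqrt n$ at the origin. Hence $\|\xi(h)\|\le r$.

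The map $h\mapsto\xi(h)$ inverts $\nabla V$, so its Jacobian is $\nabla^2V(\xi(h))^{-1}$. Integrating $\partial\xi_i/\partial h_i$ over $h_i$ and summing over $i$ gives
\[
\E\tr\nabla^2V(\xi(h))^{-1}\le nr^2=1024\,n^4 .
\]
So $\nabla^2V(\xi(h))\succeq N^{-9}I$ with probability at least $1-N^{-4}$. For unit vectors $v_1,v_2,v_3$, Gaussian integration by parts gives
\[
\nabla^3V(\xi)[v_1,v_2,v_3]=\E\big[v_1^\top\nabla f(\xi+Z)\,\big((v_2^\top Z)(v_3^\top Z)-v_2^\top v_3\big)\big]\le\sqrt2 .
\]
Therefore $\nabla^2V\succeq\frac12N^{-9}I$ within distance $2N^{-10}$ of $\xi(h)$. By convexity, every point with objective error at most $N^{-30}$ is within $N^{-10}$ of $\xi(h)$.

Averaged stochastic subgradient descent on $r\ball$, with the estimates $\nabla f(\xi+Z)-h$, reaches expected error $N^{-34}$ in $N^{O(1)}$ steps and stores $O(1)$ vectors. Markov's inequality completes the proof. Finite precision is harmless here, because a subgradient of $f$ at a point within $\varepsilon$ of $\xi+Z$ is a $2\varepsilon$-subgradient at $\xi+Z$.
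\end{proof}

The regions on which $f$ is linear meet along finitely many $(n-1)$-dimensional \textit{walls}. Across a wall $W$ the gradient jumps by a vector $e_W$ normal to $W$, and we write $\hat e_W=e_W/\|e_W\|$. The distributional Hessian of $f$ is the measure $\sum_W\|e_W\|\,\hat e_W\hat e_W^\top\,\mathrm{area}_W$. Along the segment $\xi_0+Gz+tu$, $t\in[0,1]$, the slope $u^\top\nabla f=d^\top\nabla g(y(t))$ is nondecreasing and lies in $[-1,1]$. Let $\hat e=\hat e_W$ if this slope jumps over $\tau$ at the wall $W$, and let $\hat e=0$ if there is no such wall.

\begin{lemma}\label{lem:walls}
Suppose $\xi_0$ satisfies the conclusion of Lemma \ref{lem:center}. With probability at least $1-N^{-4}$ over $u$ and $G$, it holds that $\E_{z,\tau}[\hat e\hat e^\top]\succeq\sigma I$.
\end{lemma}
\begin{proof}
Let $f_u(\xi)=\int_0^1f(\xi_0+\xi+tu)\,dt$, which is convex and $1$-Lipschitz. Since $\|u\|\le N^{-10}$, the Gaussian mean of its Hessian is $\int_0^1\nabla^2V(\xi_0+tu)\,dt\succeq N^{-10}I$.

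Call a wall \textit{good} if $|\hat e_W^\top u|\ge\beta$, and \textit{bad} otherwise. The map $(y,t)\mapsto y-tu$ on $W\times[0,1]$ has Jacobian $|\hat e_W^\top u|$. So the good walls contribute to the Hessian of $f_u$ the bounded density
\[
\Phi(\xi)=\sum_{W}\frac{|e_W^\top u|}{(\hat e_W^\top u)^2}\,\hat e_W\hat e_W^\top ,
\]
where the sum is over the good walls crossed by the segment from $\xi_0+\xi$ to $\xi_0+\xi+u$. The threshold $\tau$ selects a crossed wall with probability $|e_W^\top u|/2$. Hence
\begin{equation}\label{eq:dominate}
\E_{z,\tau}[\hat e\hat e^\top]\succeq\tfrac12\beta^2\,\E_z\Phi(Gz).
\end{equation}

We now bound the contribution of the bad walls. Some coordinate of $\hat e_W$ has magnitude at least $n^{-1/2}$. So a fixed wall is bad with probability at most $\Pr(|\hat e_W^\top u'|\le2\beta)\le\beta N^{12}$. For all $u$ and $t$, the density of $\mathcal N(\xi_0+tu,I)$ is at most twice that of $\mathcal N(\xi_0,(1+1/n)I)$. By integration by parts, the trace of the Hessian of $f$ has integral at most $\sqrt n$ against the latter density. Thus, in expectation over $u$, the bad walls contribute at most $2\sqrt n\beta N^{12}\le N^{-C-5}$ to the Gaussian mean of the trace of the Hessian of $f_u$.

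Let $\tilde f$ be the convolution of $f_u$ with a Gaussian of sufficiently small variance. The previous bounds imply that $\E\nabla^2\tilde f(Z)\succeq N^{-11}I$ and
\[
\E_{u,Z}\|\nabla^2\tilde f(Z)-\Phi(Z)\|\le2N^{-C-5}.
\]
By Theorem \ref{thm:curv}, $\E_z\nabla^2\tilde f(Gz)\succeq N^{-C}I$ except with probability $N^{-11}$. By Markov's inequality, this matrix is within $N^{-C}/2$ of $\E_z\Phi(Gz)$ except with probability $4N^{-5}$. The lemma now follows from Eq.~\eqref{eq:dominate}.
\end{proof}

The third lemma uses the bound on the coefficients of $\mP$ to show that bisection recovers the direction of a single wall.

\begin{lemma}\label{lem:precision}
There is a power of two $\delta=2^{-O(L)}$ for which the following hold in all $m$ iterations, with probability at least $1-N^{-4}$.
\begin{enumerate}
\item Whenever $\hat e\ne0$, the search succeeds and $e$ is parallel to $\hat e$.
\item Replacing $y_0,Y,z,\tau$ by approximations with $O(L)$ digits changes neither the gradients at the grid points $y(t)$, which are unique, nor the result of the search.
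\end{enumerate}
\end{lemma}
\begin{proof}
Fix an iteration and condition on $\xi_0$, $d$ and $z$. The point $y=y(0)$ is Gaussian with covariance $UU^\top\succeq2^{-O(L)}I$. Hence each coordinate $y_j$ has density at most $2^{O(L)}$, even conditioned on the other coordinates.

Fix $j$ and condition on the other coordinates. The convex function $(y_j,t)\mapsto g(y+td)$ is piecewise affine, and its gradients are pairs of short numbers. It therefore has at most $2^{O(L)}$ pieces, which are separated by at most $2^{O(L)}$ lines. If $\nabla g(y(t))$ jumps by a vector $v$ at time $t$, then $(y_j,t)$ lies on one of these lines, and along this line $dt/dy_j=-v_j/v^\top d$. This slope is a short number. So two lines with different slopes give crossing times within $\delta$ of each other with probability at most $2^{O(L)}\delta$. Two jumps that are not parallel have different slopes for some $j$. By a union bound, except with probability $2^{O(L)}\delta$, all jumps inside any one grid interval are parallel. Since $\Delta$ is the sum of the jumps in the interval in which the slope passes $\tau$, and $d^\top\Delta>0$, this gives the first item.

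Similarly, $g$ has at most $2^{O(L)}$ breakpoints on any line parallel to a coordinate axis. Hence, except with probability $2^{O(L)}\delta'/\delta$, it is affine on all the axis-parallel segments of half-length $\delta'$ centered at the grid points $y(t)$. By convexity, $g$ is then affine on the $\ell_1$-ball of radius $\delta'$ around each grid point. Also, $\tau$ is at distance more than $\delta'$ from all possible values of $d^\top\nabla g$, except with probability $2^{O(L)}\delta'$. The entries of $G$ are bounded by $N$ except with exponentially small probability. Since $m\le2^{O(L)}$, we can choose $\delta$ and then $\delta'$ of the form $2^{-O(L)}$ so that the total failure probability is at most $N^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sketch}]
Each stored record at least doubles the determinant of $\frac1{2m}I+U^\top AU$, and $U^\top AU\preceq4mI$ at all times. So there are at most $n\log_2(1+8m^2)=O(n\log N)$ records. A record takes $O(kL)$ bits, and $G$ and $Y$ take $O(nkL)$ bits. The total is $O(Nk\log N)=O(N^{1+c})$. All steps are light by Lemmas \ref{lem:la}, \ref{lem:gauge} and \ref{lem:center}.

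Conditioned on $\xi_0,u,G$, the vectors $\hat e_1,\dots,\hat e_m$ of the $m$ iterations are i.i.d. and have norm at most one. By Chebyshev's inequality, $\frac1m\sum_i\hat e_i\hat e_i^\top$ is within $\sigma/2$ of its mean, except with probability $4/(m\sigma^2)\le N^{-4}$. With Lemmas \ref{lem:center}, \ref{lem:walls} and \ref{lem:precision}, it follows that with probability $1-O(N^{-4})$ the vectors $e$ found by the algorithm satisfy
\[
\sum ee^\top\succeq\sum_i\hat e_i\hat e_i^\top\succeq\frac{m\sigma}{2}I\succeq I .
\]
Each of these vectors, whether it was stored or not, satisfies $ee^\top\preceq\frac1{2m}I+U^\top AU$ for the final $A$. Summing over them gives
\[
\frac1{2m}I\preceq U^\top AU\preceq4mI .
\]
Apply Lemma \ref{lem:la} to $(2mA)^{-1}$, and let $U'$ be the resulting factor. Then $U'\ball\subseteq U\ball\subseteq3m\,U'\ball$, so $(x,U')$ is a $48nm$-rounding, and a $50nm$-rounding after truncation. The matrix $A$, and hence $U'$, is computed from the sketch and the SO alone.
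\end{proof}

\section{Projection-free Algorithms with Almost-Linear Memory}

\subsection{SO-based minimization of piecewise-linear functions}

Let $F(x)=\max_{(v,b)}(v^\top x+b)$ be a maximum of affine functions with integer coefficients in $[-2^L,2^L]$, given by an oracle that returns a maximizing pair $(v,b)$. Let $F^*=\min_{\mK}F$, and define
\[
\mP(j,\lambda)=\mK\cap[-2^j,2^j]^n\cap\{x:F(x)\le\lambda\}.
\]
Algorithm \ref{alg:min} first grows the cube until it contains $\mK$, and then lowers the level $\lambda$. An implicit matrix keeps its own copy of the pair $(j,\lambda)$ for which it was built.

\begin{algorithm}[!ht]
\KwData{oracles for $\mK$ and $F$, accuracy $\epsilon\in[2^{-L},1]$}
$j\gets-2L$, $\lambda\gets2^{3L}$, $(x,U)\gets(0,2^{-2L}I)$\\
\For{$i=1,2,\dots$}{
Run Algorithm \ref{alg:sketch} on $\mP(j,\lambda)$ and $(x,U)$\\
Erase everything except $j$, $\lambda$ and the new sketch\\
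$(x,U)\gets$ the $4n$-rounding that Lemma \ref{lem:iso} produces from the new sketch\\
$\Gamma\gets\lambda-F(x)$\\
\uIf{$j<L$}{$j\gets j+1$}
\uElseIf{$\Gamma\le\epsilon/(5n)$}{\textbf{Return} $\lambda$ and $(x,U)$}
\Else{$\lambda\gets$ a multiple of $2^{-4L}$ in $[\lambda-\Gamma/2,\ \lambda-\Gamma/4]$, and $U\gets U/2$}
}
\caption{Minimization via sketched roundings}\label{alg:min}
\end{algorithm}

\begin{theorem}\label{thm:min}
Suppose Assumption \ref{ass:so} holds. Algorithm \ref{alg:min} takes $(nL)^{O(1)}$ time and oracle calls, and $O((nL)^{1+c})$ bits. With probability at least $1-1/N$, it returns $\lambda\in[F^*+\epsilon/(10n),\,F^*+\epsilon]$ and an implicit $4n$-rounding $(x,U)$ of $\mK\cap\{F\le\lambda\}$. In particular, $x\in\mK$ and $F(x)\le F^*+\epsilon$.
\end{theorem}
\begin{proof}
Assume for now that all subroutines succeed. We show that at the start of each iteration, $\mP(j,\lambda)$ is admissible and $(x,U)$ is a $16n$-rounding of it. Since $|F|\le2^{3L-1}$ on $\mK$, the first polytope is the cube $[-2^{-2L},2^{-2L}]^n$, and the claim holds for it. Let $\mP$ and $\mP'$ be the polytopes before and after an update, and let $(x,U)$ be the $4n$-rounding of $\mP$.

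If $j$ is increased, then $0\in\mP\subseteq\mP'\subseteq2\mP$. Since $x\in4nU\ball$, we get $\mP'\subseteq x+12nU\ball$. If $\lambda$ is decreased, then convexity of $F$ gives $x+\frac12(\mP-x)\subseteq\mP'\subseteq\mP$, so $(x,U/2)$ is an $8n$-rounding of $\mP'$.

The two oracles provide a SO for $\mP(j,\lambda)$ with short inequalities. After a decrease, the new level exceeds $F^*$ by at least $\Gamma/2>\epsilon/(10n)$. The polytope then contains a copy of $\mK$ shrunk toward a minimizer $x^*$ by the factor $\epsilon2^{-3L}/(20n)$. Thus all the polytopes are admissible, with the same constants in every iteration.

We now bound the number of iterations with $j=L$. The point $x'=x-(x^*-x)/(4n)$ lies in $x+U\ball\subseteq\mP$, and $x=(x^*+4nx')/(4n+1)$. Hence $F(x)\le(F^*+4n\lambda)/(4n+1)$, which gives
\[
\lambda-F^*\le5n\,\Gamma .
\]
So the stopping rule guarantees $\lambda\le F^*+\epsilon$, and each decrease multiplies $\lambda-F^*$ by at most $1-1/(20n)$. There are therefore $O(nL)=O(N)$ iterations, and the total failure probability is $O(N^{-3})$.

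At most two sketches are stored at any time. By Theorem \ref{thm:sketch}, reading a sketch does not involve any earlier one. Hence the depth of nesting is bounded by an absolute constant, and all iterations obey the same light bounds.
\end{proof}

\subsection{Feasible approximate projections via a SO or a LOO}

\begin{theorem}\label{thm:proj}
Suppose Assumption \ref{ass:loo} or Assumption \ref{ass:so} holds. There is an algorithm that takes $(nL)^{O(1)}$ time and oracle calls, and $O((nL)^{1+c})$ bits, with the following guarantee. Given a short vector $y$, it always returns a point of $\mK$. With probability at least $1-2^{-L}$, this point is within $2^{-L}$ of the projection $p$ of $y$ onto $\mK$.
\end{theorem}
\begin{proof}
Let $\varepsilon=2^{-O(L)}$ be sufficiently small. It suffices to give a light procedure whose output is always feasible and is within $20n\varepsilon$ of $p$ with probability at least $1/2$. Indeed, we can run it $L$ times and keep the output $v$ that is closest to $y$. If some run succeeds, then
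\[
\|v-p\|^2\le\|v-y\|^2-\|p-y\|^2\le20n\varepsilon\,(2\|p-y\|+20n\varepsilon)\le2^{-2L}.
\]
A run that aborts, or whose output is rejected by the SO, returns a default feasible point: the origin under Assumption \ref{ass:so}, and any vertex under Assumption \ref{ass:loo}.

Let $\omega$ be the largest power of two not exceeding $\varepsilon/\sqrt n$, and define
\[
q(\xi)=\sum_{i=1}^n\max_{l\in\mathbb Z}\big(l\omega\xi_i-l^2\omega^2/2\big).
\]
Then $0\le\frac12\|\xi\|^2-q(\xi)\le\varepsilon^2/8$, and every subgradient of $q$ at $\xi$ is within $\varepsilon$ of $\xi$. On a set of radius $2^{O(L)}$, the active pieces of $q(\cdot-y)$ have a common short denominator. After scaling, we may thus apply Theorem \ref{thm:min} to the objectives below, with $O(L)$ in place of $L$.

\textit{The SO case.} We minimize $q(\cdot-y)$ over $\mK$ to accuracy $\varepsilon^2$. By strong convexity of $\frac12\|\cdot-y\|^2$, the result is within $2\varepsilon$ of $p$.

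\textit{The LOO case.} Let $h(\theta)=\max_{v\in\mK}\theta^\top v$. By Moreau's identity, $h(\theta)+\frac12\|\theta-y\|^2$ is minimized at $\theta^*=y-p$. We minimize $F(\theta)=h(\theta)+q(\theta-y)$ to accuracy $\varepsilon^2$, over a centered cube of side $2^{O(L)}$ that is large enough to contain $\theta^*+\ball$. The LOO provides the oracle for $F$. We obtain a $4n$-rounding $(x,U)$ of a level set $\{F\le\lambda\}$, and by strong convexity this set lies within $2\varepsilon$ of $\theta^*$. So every $\theta\in x+8nU\ball$ is within $18n\varepsilon$ of $\theta^*$. At such a point, the oracle for $F$ gives a subgradient $\nabla$ and a vertex $v$ of $\mK$ with
\begin{equation}\label{eq:subgrad}
\|\nabla-(v-p)\|\le19n\varepsilon .
\end{equation}

It remains to find a positive combination of such subgradients that nearly cancels. We use the relaxation method \cite{MS54} in the coordinates given by $U$. We maintain the three sums $S=\sum_iw_i\nabla_i$, $\sum_iw_iv_i$ and $\sum_iw_i$, starting with the subgradient at $x$ and $w_0=1$. While $\|S\|>\varepsilon$, we put $r=U^\top S$ and query
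\[
\theta=x-8n\,Ur/\|r\| .
\]
This point is inside the cube and outside the level set. Its subgradient $\nabla$ therefore satisfies $\nabla^\top(\theta-\theta')>0$ for all $\theta'\in x+U\ball$. Thus $\nabla\neq0$, and the cosine of the angle between $U^\top\nabla$ and $-r$ is at least $1/(8n)$. It remains at least $1/(9n)$ when $r/\|r\|$ is truncated toward zero to $O(L)$ digits. We add $\nabla$ to the combination, with a weight $w$ that is a power of two and satisfies
\[
\frac{\|r\|}{20n}\le w\|U^\top\nabla\|\le\frac{\|r\|}{9n}.
\]
This multiplies $\|r\|^2$ by at most $1-1/(180n^2)$, so the loop ends after $O(n^2L)$ steps. All weights lie in $[2^{-O(L)},2^{O(L)}]$, so the three sums are short and are kept exactly. The output $\bar v=\sum_iw_iv_i/\sum_iw_i$ is a convex combination of vertices. Since $\sum_iw_i\ge1$, Eq.~\eqref{eq:subgrad} gives $\|\bar v-p\|\le\|S\|+19n\varepsilon\le20n\varepsilon$.
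\end{proof}

\begin{corollary}\label{cor:sfm}
A submodular function $2^{[n]}\to\mathbb Z\cap[-2^L,2^L]$, given by a value oracle, can be minimized exactly in $(nL)^{O(1)}$ time and $O((nL)^{1+c})$ bits, with probability at least $1-2^{-L}$.
\end{corollary}
\begin{proof}
Subtract the value of the empty set. We use the following standard facts \cite{Fujishige}. The base polytope has integer vertices with $O(L)$ bits per coordinate, and the greedy algorithm is a LOO for it. If $p$ is the projection of the origin onto this polytope, then $\{i:p_i<0\}$ is a minimizer, and each $p_i$ is a fraction with denominator at most $n$. It therefore suffices to approximate $p$ to within $1/(3n)$ and return the coordinates that are below $-1/(2n)$.
\end{proof}

\subsection{An algorithm for the online setting}

Our online algorithm is OGD run in blocks, as in \cite{GK22}. We assume that $L\ge\log_2T$, that $\mK\subseteq R\ball$ with $2^{-L}\le R\le2^{2L}$, and that all subgradients of the losses on $\mK$ have norm at most $G_f$. We use Theorem \ref{thm:proj} with $O(L)$ in place of $L$, so that its error is at most $R/(2T)$ and its failure probability is at most $T^{-2}$. Let $K=(nL)^{O(1)}$ bound both its running time and its number of oracle calls.

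\begin{algorithm}[!ht]
\KwData{horizon $T$, block size $K$, step size $\eta=2R/(G_f\sqrt{KT})$}
$x_1\gets$ the origin (SO) or any vertex (LOO)\\
\For{$i=1,\dots,\lceil T/K\rceil$}{
Play $x_i$ on all rounds $t$ of the $i$th block, and observe $\nabla_t\in\partial f_t(x_i)$\\
Accumulate $y_{i+1}=x_i-\eta\sum_t\nabla_t$, with total truncation error at most $R/(2T)$\\
Unless this is the last block, $x_{i+1}\gets$ the output of Theorem \ref{thm:proj} on this vector
}
\caption{Blocked OGD with almost-linear memory}\label{alg:oco}
\end{algorithm}

\begin{theorem}\label{thm:oco}
Suppose Assumption \ref{ass:loo} or Assumption \ref{ass:so} holds. Algorithm \ref{alg:oco} plays only feasible points. It uses at most $T$ oracle calls, $O(nT)$ arithmetic operations on $O(L)$-bit numbers, and $O((nL)^{1+c})$ bits of memory. With probability at least $1-1/T$, even if the losses depend on its plays, its adaptive regret is at most
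\[
7\,G_fR\sqrt{KT}=(nL)^{O(1)}\,G_fR\sqrt T .
\]
\end{theorem}
\begin{proof}
The algorithm computes at most $(T-1)/K$ projections, which gives the resource bounds. If $K>T$ the regret bound is trivial, so assume $K\le T$. Each projection uses fresh randomness, so all of them succeed with probability at least $1-1/T$. In that case $x_{i+1}$ is within $R/T$ of the projection of $y_{i+1}$, and every $x\in\mK$ satisfies $\|x_{i+1}-x\|^2\le\|y_{i+1}-x\|^2+4R^2/T$. Expanding the square, we obtain for the $i$th block
\[
\sum_t\nabla_t^\top(x_i-x)\le\frac{\|x_i-x\|^2-\|x_{i+1}-x\|^2}{2\eta}+\frac{\eta K^2G_f^2}{2}+\frac{2R^2}{\eta T}.
\]
Fix an interval. The first and last blocks that meet it contribute at most $4G_fRK$ to its regret. Summing the displayed inequality over the blocks in between, and using the convexity of the losses, bounds the regret on the interval by
\[
4G_fRK+\frac{4R^2}{\eta}+\frac{\eta KG_f^2T}{2}\le7\,G_fR\sqrt{KT}.\qedhere
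\]
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:la}}
\begin{proof}
Iterated addition, iterated multiplication and division of integers can be performed in logarithmic space, and so can the conversion from residues modulo small primes to binary \cite{HAB}. This covers sums and products of matrices, and it allows us to clear denominators.

For determinants it then suffices to compute $\det A$ modulo each prime $p$ with $n<p\le N^{O(1)}$, for an integer matrix $A$. Applying $A$ repeatedly to each standard basis vector gives $\tr A,\dots,\tr A^n$ modulo $p$. Newton's identities then give the determinant, and they require division only by $1,\dots,n$. The computation stores $O(n)$ residues, that is, $O(n\log N)$ bits.

The entries of $A^{-1}$ are ratios of minors. For positive definite $A$, so are the entries of the factorization $A=\Lambda D\Lambda^\top$, where $\Lambda$ is unit lower triangular and $D$ is diagonal. We take $U$ to be $0.998\,\Lambda D^{1/2}$, computed to $O(L)$ digits.
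\end{proof}

\section{Proof of Lemma \ref{lem:iso}}
\begin{proof}
Let $(x,U)$ be the given $\rho$-rounding and let $\mP'=U^{-1}(\mP-x)$, so that $\ball\subseteq\mP'\subseteq\rho\ball$. Let $\bar x$ and $\Sigma$ be the mean and covariance of a uniform point $X$ of $\mP'$. By \cite[Theorem 4.1]{KLS},
\begin{equation}\label{eq:kls}
\bar x+\Sigma^{1/2}\ball\subseteq\mP'\subseteq\bar x+(n+1)\Sigma^{1/2}\ball .
\end{equation}
In particular, $\Sigma\succeq(n+1)^{-2}I$.

We use the following result of \cite{AK91}. Consider a log-concave density on a cube, whose logarithm is $1$-Lipschitz. The Metropolis walk on a sufficiently fine grid, followed by a uniform choice in the final cell, samples from this density to within total variation $\varepsilon$. The number of steps and the inverse mesh size are polynomial in $n$, the side of the cube and $1/\varepsilon$. The walk stores only its current point.

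The gauge $f$ of $\mP'$ at the origin is convex and $1$-Lipschitz, and it has a light evaluation procedure by Lemma \ref{lem:gauge}. The density proportional to $e^{-f}$ is that of $tX$, where $t$ is an independent Gamma variable with shape $n+1$. Its first two moments are thus $(n+1)\E X$ and $(n+1)(n+2)\E XX^\top$. Its tails outside a cube of side $N^{O(1)}$ are exponentially small. By Hoeffding's inequality, averaging over polynomially many independent walks estimates any one entry of $\bar x$ or $\Sigma$ to within $N^{-11}$, with error probability at most $2^{-N}$. This procedure is light.

We store the estimate of $\bar x$. For $\Sigma$ we need repeated evaluations to agree, and we use random rounding as in \cite{SZ99}. Store one offset $o$, drawn uniformly from the multiples of $N^{-11}$ in $[0,N^{-4})$, and round every estimate down to the grid $o+N^{-4}\mathbb Z$. Except with probability $3n^2N^{-7}$, no entry of $\Sigma$ is within $N^{-11}$ of this grid. In that case the rounded estimates define one symmetric implicit matrix $\widehat\Sigma$, and $0.99\Sigma\preceq\widehat\Sigma\preceq1.01\Sigma$.

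Apply Lemma \ref{lem:la} to $0.81\widehat\Sigma$, and let $\widehat U$ be the resulting factor. By Eq.~\eqref{eq:kls}, the estimate of $\bar x$ and the matrix $\widehat U$ form a $3n$-rounding of $\mP'$. Mapping it back by $\xi\mapsto x+U\xi$ and truncating gives an implicit $4n$-rounding of $\mP$.
\end{proof}

\end{document}
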